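# The Speed Limit of Experience-replay Innovative Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience-replay innovative dynamics (ERID) turns a revision protocol into a multi-agent learning algorithm by feeding it average rewards from a replay buffer. The protocol is a tunable hyperparameter, which raises the question of how much tuning can achieve. We show that every monotone protocol needs $\tilde\Omega(\varepsilon^{-4})$ rounds to reach an $\varepsilon$-Nash equilibrium in $2\times2$ zero-sum games. The protocol may be discontinuous, and it may be chosen together with the buffer size $K$ and the learning rate $\alpha$ after $\varepsilon$ is known. We require only that $\alpha K$ stay below a constant. Unrestricted learners solve the same task in $\tilde O(\varepsilon^{-2})$ rounds. We also prove a finite-sample guarantee for the Smith protocol, which matches the lower bound on our games up to logarithmic factors. Finally, when payoffs drift by $\nu$ per round, no monotone protocol guarantees a tracking error below $\tilde\Omega(\nu^{1/5})$.

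## 1 Introduction

Evolutionary game dynamics have served as models of multi-agent reinforcement learning since Börgers and Sarin [2] linked Cross learning to the replicator equation. That equation cycles in zero-sum games, whereas the Brown–von Neumann–Nash (BNN) and Smith dynamics converge [3].

Zhang, Stella and Barreiro-Gomez [1] introduced ERID to make these dynamics available to agents who observe only their own rewards. An agent stores its last $K$ rounds, averages the rewards of each action, and applies a revision protocol with learning rate $\alpha$. They show that the policies follow the corresponding differential equation as $K\to\infty$ and $\alpha K\to0$, and they suggest designing further protocols. Their analysis gives no rate.

Later work does not determine what such designs can achieve. Zhang and Stella [4] give upper bounds for BNN dynamics with exogenous payoff noise, including the bias caused by the nonlinear protocol. Their model has no buffer. Fiegel et al. [5] prove a $t^{-1/4}$ lower bound in $L^2$ for uncoupled bandit learners that must be accurate at every time. Their argument does not apply if accuracy is required only at a known time $T$. The players can then run a no-regret bandit algorithm [6] and switch to their average policies, with error $\tilde O(T^{-1/2})$.

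Discrete updates and long memories are known to destabilize mixed equilibria under particular rules [7, 8, 9]. We borrow from Bailey and Piliouras [8] the idea of following a convex energy that increases along the play. Our upper bound smooths the Lyapunov function for the Smith dynamics used in [3].

*Contribution.* We prove a lower bound for all monotone protocols at once. In two-action games, this class includes the BNN and Smith versions of ERID and its unconstrained Smith-replicator version. It also includes power, threshold, best-response and logit rules, with or without mutation.

- A protocol that responds quickly to small payoff differences is repelled from the equilibrium of matching pennies (Theorem 1).
- Accuracy $\varepsilon$, even at one known time, requires $c\,\varepsilon^{-4}/\log^{10}(1/\varepsilon)$ rounds (Theorem 2).
- The Smith protocol needs $O(\varepsilon^{-4}\log(1/\varepsilon))$ rounds on the same games, and on every zero-sum game whose equilibrium is unique and fully mixed (Theorem 3).
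- Under drift $\nu$, the worst-case tracking error is at least $c\,\nu^{1/5}/\log^2(1/\nu)$ (Theorem 4).

Section 2 describes the model. Section 3 proves the lower bound, Section 4 examines its sharpness and its consequences for nonstationary games, and Section 5 concludes.

### 1.1 Motivating Example

A heuristic calculation explains the exponent. Suppose two Smith learners play matching pennies at distance $r$ from equilibrium. In one revolution, the Smith dynamics reduces this distance by about $r^2$. Stale data increase it by about the distance travelled during one buffer length, which is $\alpha Kr$. Accuracy $\varepsilon$ therefore requires $\alpha K\lesssim\varepsilon$. Sampling error requires $K\gtrsim\varepsilon^{-2}$. Responding to a payoff difference $\varepsilon$ then takes $1/(\alpha\varepsilon)\gtrsim\varepsilon^{-4}$ rounds.

Making this rigorous for every protocol presents three difficulties. The protocol need not be continuous. Successive estimates share their data and influence the data collected next. Moreover, the sampling error of one buffer, about $\varepsilon$, is much larger than the effect to be detected, about $\varepsilon^2$ per revolution.

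## 2 Preliminaries

### 2.1 Game Theory

We consider finite two-player zero-sum games. At an action pair $(a,b)$, player 1 receives a reward $R\in[-1,1]$ with mean $A_{ab}$, and player 2 receives $-R$. Rewards may be random, as in [5], whereas in [1] they are deterministic. The error of a policy pair is

$$
\mathrm{NashConv}(\pi)=\max_a(A\pi^{[2]})_a-\min_b(A^\top\pi^{[1]})_b .
$$

In our *test games*, both players have actions $\pm1$ and initially play $+$ with probability $3/4$. We write $x$ for player 1's probability of $+$.

- In *matching pennies*, $R=ab$.
- In a *decision game*, action $-$ pays player 1 zero, and action $+$ pays a reward with a fixed law of mean $\gamma>0$. Player 2 has no influence, so $\mathrm{NashConv}=\gamma(1-x)$.

### 2.2 Dynamics and Learning

In round $t\ge0$, actions are drawn from $\pi_t$. The buffer then holds the *window* of rounds $t-K+1,\dots,t$. We fill it beforehand, free of charge, with rounds played under $\pi_0$.

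For each player, let $N_i$ count action $i$ in the window. Let $\bar r_i$ be its average reward, with $\bar r_i=0$ if $N_i=0$. Writing $\Delta\pi_t=\pi_{t+1}-\pi_t$, the ERID update is

$$
\Delta\pi_{t,i}=\alpha\Big(\sum_j\pi_{t,j}\eta_{ji}-\pi_{t,i}\sum_j\eta_{ij}\Big).
$$

A *monotone protocol* is one of the form

$$
\eta_{ij}=w_i\,\varphi(\bar r_j-\bar r_i),
$$

where $\varphi:\mathbb R\to[0,1]$ is any nondecreasing function and the weights are $w_i=1$, $w_i=N_i/K$, or $w_i=\pi_{t,i}$. Both players use the same protocol.

With two actions and $\varphi(y)=[y]_+/2$ on $[-2,2]$, the three weights give the Smith, BNN and Smith-replicator rules of [1], the last with bounds $0$ and $1$. The factor $1/2$ is absorbed in $\alpha$. For BNN, note that the overall average $\bar r$ satisfies $\bar r_j-\bar r=(N_i/K)(\bar r_j-\bar r_i)$.

With $D=\bar r_+-\bar r_-$, the update becomes

$$
\Delta x=\alpha\big[(1-x)w_-\varphi(D)-xw_+\varphi(-D)\big],\qquad |\Delta x|\le\alpha\varphi(|D|). \tag{1}
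$$

Throughout, $c$ and $C$ denote positive constants that may change between lines, $Z$ is a standard normal variable, and

$$
L=\log K,\qquad \sigma=K^{-1/2},\qquad \beta=40\sigma\sqrt L .
$$

Let $\mathcal F_t$ be the history through round $t$. Our proofs specify a bounded number of martingale difference sequences, each bounded by 2. We write $G$ for the event that all their window averages have modulus at most $\beta$ for $t\le K^{20}$. For large $K$, Azuma's inequality gives $\mathbb P(G^c)\le K^{-100}$.

A realization is *good* if $G$ holds and $\mathbb P(G^c\mid\mathcal F_t)\le K^{-50}$ for all $t$. By Doob's inequality, this has probability at least $1-K^{-50}$.

We also use the Berry–Esseen bounds [10, 11]. If independent centred variables $\xi_k$ have total variance $V$, their sum is within $C\sum\mathbb E|\xi_k|^3/V^{3/2}$ of $\sqrt VZ$ in Kolmogorov distance. It is within $C\sum\mathbb E|\xi_k|^3/V$ in Wasserstein-1 distance.

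The following standard exponential argument handles overlapping windows.

**Lemma 1.** *Let $X_t$ be $\mathcal F_t$-measurable, and let $\lambda>0$ satisfy $\lambda|X_t|\le1/2$. With probability $1-O(K^{-10})$, every interval $I\subseteq[0,K^{20}]$ satisfies*

$$
\sum_IX_t\le\sum_I\mathbb E[X_t\mid\mathcal F_{t-K}]+\lambda\sum_IX_t^2+\frac{50KL}{\lambda}.
$$

*Proof.* We have $\exp(y-y^2)\le1+y$ for $y\ge-1/2$. Along a progression with difference $K$, the product of the factors $\exp(\lambda X_t-\lambda^2X_t^2-\lambda\mathbb E[X_t\mid\mathcal F_{t-K}])$ therefore has mean at most 1. It exceeds $K^{50}$ with probability at most $K^{-50}$. Take a union bound over the $O(K^{40})$ progressions, and split $I$ into at most $K$ of them. ∎

## 3 The Speed Limit

### 3.1 ERID in Matching Pennies

We first show that a fast response to small payoff differences creates a barrier around the equilibrium.

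**Theorem 1.** *There are absolute constants $\Lambda,\tau_0,K_0>0$ with the following property. Consider a monotone protocol with $K\ge K_0$ and $\alpha K\le\tau_0$. Suppose that some $\rho\ge\sigma L^4$ satisfies*

$$
\varphi(-\rho)\le\tfrac12\varphi(\rho),\qquad \alpha K\varphi(\rho)\ge\Lambda\rho^2 .
$$

*Then in matching pennies, with probability at least $1/2$, we have $\mathrm{NashConv}(\pi_t)\ge\rho$ for all $t\le K^{20}$.*

*Proof.* We choose $\Lambda$ large, and then $\tau_0\le1/100$ small and $K_0$ large. Constants in this proof do not depend on these choices.

**Step 1: choosing a scale.** The set of $y\ge\rho$ with $\alpha K\varphi(y)\ge\Lambda y^2$ is nonempty and bounded by $\sqrt{\tau_0/\Lambda}$. Choose $r$ in this set exceeding half its supremum, and put

$$
\delta=\Lambda r^2,\qquad s=\delta/K,\qquad \mu=\sqrt\Lambda\,r^2 .
$$

At radius $r$, the policies will move about $s$ per round and $\delta$ per window. By the choice of $r$,

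$$
\alpha\varphi(r)\ge s,\qquad \alpha\varphi(y)\le s\,(y/r+2)^2\quad(y\ge0). \tag{2}
$$

Both $r$ and $\beta/r$ can be made arbitrarily small after $\Lambda$ is fixed.

**Step 2: local equations.** Let $a_t,b_t$ be the actions and $z_t=(u_t,v_t)$ their means under $\pi_t$. Then $\mathrm{NashConv}=|u|+|v|$. We use the maximum norm for $z$.

Write $\hat a,\hat b,\hat c,\bar u$ for the window averages of $a,b,ab,u$. Define $G$ using the sequences $a-u$, $b-v$ and $ab-uv$. Let $\tilde v$ be player 1's value of $D/2$, and let $\tilde u$ be player 2's value of $-D/2$. When the denominators are nonzero,

$$
\tilde v=\frac{\hat b-\hat a\hat c}{1-\hat a^2},\qquad \tilde u=\frac{\hat a-\hat b\hat c}{1-\hat b^2}. \tag{3}
$$

On $G$, the quantity $m_t=|z_t|+r$ changes by at most a factor 2 over any $2K$ rounds. To see this, suppose it holds up to time $t$. Then $|\tilde u_t|,|\tilde v_t|\le Cm_t$, by (3) if $m_t\le1/6$ and trivially otherwise. By (1) and (2),

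$$
K|\Delta z_t|\le C\min\{\tau_0,\Lambda m_t^2\}\le C\sqrt{\Lambda\tau_0}\,m_t,
$$

which continues the induction.

Put $w_0=1$ for constant weights and $w_0=1/2$ otherwise. Define

$$
f(y)=\alpha w_0[\varphi(2y)-\varphi(-2y)]\qquad(|y|\le10^6r),
$$

and extend $f$ by constants. It is odd and nondecreasing, with $|f|\le Cs$, $f(r)\ge s/4$ and $f(11r)\le576s$.

Suppose that $G$ holds, $|z_i|\le2\cdot10^5r$ and $|j-i|\le K$. Then $\hat a_j,\hat b_j,\hat c_j=O(r)$, and the weights are $w_0+O(r)$. Hence

$$
\begin{aligned}
\Delta u_j&=f(\tilde v_j)+O(rs),&\qquad \tilde v_j&=\hat b_j+O(r^2),\\
\Delta v_j&=-f(\tilde u_j)+O(rs),& \tilde u_j&=\hat a_j+O(r^2).
\end{aligned} \tag{4}
$$

In particular, $u_j,\bar u_j,\hat a_j,\tilde u_j$ all lie within $O(\delta+\beta)$ of $u_i$, and similarly for player 2. Put $\omega=C_1(\delta+\beta)$. We take the absolute constant $C_1$ so large that these deviations, together with the $O(\delta+\beta)$ shifts used below, are at most $\omega/4$.

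**Step 3: a smoothed energy.** Let $g(y)$ be the average of $f$ over $[y-\mu,y+\mu]$, so that $g(y-\mu)\le f(y)\le g(y+\mu)$. We distinguish two cases.

- In the *quiet case* $\beta\le r^2$, put $\psi=g$ and $\ell=1$.
- In the *noisy case* $\beta>r^2$, put $\psi(y)=\mathbb E\,g(y+\sigma Z)$ and $\ell=L$.

In both cases $\psi$ is odd and nondecreasing, with $|\psi|\le Cs$, $\psi(2r)\ge s/5$ and $\psi(10r)\le600s$. The energy

$$
H(u,v)=\int_0^u\psi+\int_0^v\psi
$$

is convex, and

$$
H\ge13000sr\ \Rightarrow\ |z|\ge10r,\qquad H\le16000sr\ \Rightarrow\ |z|\le10^5r. \tag{5}
$$

To measure the irregularity of $f$, define

$$
f_*(y)=f(y)+s\operatorname{sgn}y,\qquad J(y)=f_*(y+\omega)-f_*(y-\omega)+rs .
$$

The added jump ensures that $J(y)\ge s$ when $|y|\le\omega$.

Put $\zeta=\mu+\sigma$ and $\kappa=\delta/\zeta$. The function $\psi$ is the convolution of $f$ with a density bounded by $C/\zeta$. Beyond distance $\mu+\beta$, this density has mass $O(K^{-50})$ and height $O(K^{-50}/\zeta)$. Therefore, if $|y-y_0|\le\omega/2$,

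$$
f(y),\,g(y),\,\psi(y)=f(y_0)+O(J(y_0)),\qquad \psi'(y)\le CJ(y_0)/\zeta . \tag{6}
$$

We will also need

$$
\vartheta:=\frac{(\Lambda\omega\ell)^2}{r\zeta}\le\Lambda^{-1/2}. \tag{7}
$$

In the quiet case, $\vartheta\le C\Lambda^{7/2}r$. In the noisy case, $r\le K^{-1/5}$ and $\omega\le C\sqrt{\Lambda L}\,\zeta$, so $\vartheta\le C\Lambda^3L^3(\sqrt\Lambda\,r+L^{-4})$. Thus (7) holds for small $\tau_0$ and large $K_0$.

**Step 4: choosing the barrier.** Put $B=\Lambda s\omega\ell$, which is at most $\vartheta sr$. For $h\in[14000sr,15000sr]$, consider the annulus

$$
\mathcal A=\{|H-h|\le B\}.
$$

Suppose that $G$ holds and $z_t\in\mathcal A$ throughout an interval $I$. By (4) and (5),

$$
v\Delta u-u\Delta v\ge\tfrac{10}{4}rs-C\omega s-Cr^2s\ge rs .
$$

The clockwise angle of $z_t$ therefore increases by $\Theta(s/r)$ per round. Split $I$ into *complete turns*, on which the angle increases by between $4\pi$ and $5\pi$, and one shorter final turn. Every turn has $O(r/s)$ rounds.

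While $|v_t|<10r$, we have $|u_t|\ge10r$, so $v_t$ moves monotonically at speed $\Theta(s)$. Each full visit to this strip crosses the $u$-axis. A turn consequently has $O(\omega/s)$ rounds with $|v_t|\le\omega$. It has $O(1)$ maximal runs with $|v_t|>\omega$, and $O(1)$ with $|v_t|>2r$. The same statements hold for $u$.

Our errors will be bounded by

$$
\mathcal E(u,v)=\kappa J(u)J(v)+rs^2 .
$$

This is large only where $f_*$ is steep in both coordinates at once. We claim that $h$ can be fixed in advance so that every turn satisfies

$$
\sum_{\text{turn}}\mathcal E(z_t)\le Cs\delta/\sqrt\Lambda . \tag{8}
$$

Put $\omega_*=11\Lambda\omega\ell$ and $J_*(y)=f_*(y+\omega_*)-f_*(y-\omega_*)$, so that $\int J_*\le Cs\omega_*$. Where it exists, let $V_h(u)\ge9r$ solve $H(u,V_h(u))=h$, and define

$$
Q(h)=\int J_*(u)J_*(V_h(u))\,du .
$$

The substitution $dh=\psi(v)\,dv$ gives $\int Q(h)\,dh\le Cs^3\omega_*^2$. We can therefore fix $h$ in the stated range with $Q(h)\le Cs^2\omega_*^2/r$.

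If $v_t\ge10r$, the interval $[u_t,u_{t+1}]$ has length $\Theta(s)$, and on it $|V_h(u)-v_t|\le10B/s$. These intervals do not overlap within a run with $v_t>2r$. The sum of $(J(u_t)-rs)(J(v_t)-rs)$ over such rounds of a turn is thus at most $CQ(h)/s$. The other three sides of the annulus are symmetric. Hence

$$
\sum_{\text{turn}}J(u_t)J(v_t)\le Cs(\zeta\vartheta+r^2).
$$

Now (8) follows from (7) and $r^2/\zeta\le\Lambda^{-1/2}$.

**Step 5: stale data increase the energy.** Convexity and (4) give

$$
\Delta H\ge f(\tilde v)[\psi(u)-f(\tilde u)]-f(\tilde u)[\psi(v)-f(\tilde v)]-Crs^2 . \tag{9}
$$

The rotation $(u,v)\mapsto(v,-u)$ exchanges the first two terms, so we treat only the first.

Let $p^+$ and $p^-$ be the positive and negative parts of $f(\tilde v)$. Define a lag term and a noise term by

$$
\begin{aligned}
Y&=p^+[\psi(u)-\psi(\bar u+3\mu)]+p^-[\psi(\bar u-3\mu)-\psi(u)],\\
X&=p^+[g(\hat a+3\mu)-\psi(\bar u+3\mu)]-p^-[g(\hat a-3\mu)-\psi(\bar u-3\mu)].
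\end{aligned}
$$

Since $|\tilde u-\hat a|\le\mu$, the first term of (9) is at least $Y-X$. In the quiet case $|\tilde u-\bar u|\le2\mu$, so it is at least $Y$.

We use the following bound. If $k$ is nondecreasing, $|k|\le Cs$ and $y\ge\mu$, then on any run with $|v_t|>\omega$ within a turn,

$$
\sum|f(\tilde v_t)|\,[k(u_t+y)-k(u_t-y)]\le Csy . \tag{10}
$$

Indeed, $f(\tilde v_t)$ has constant sign on the run. Its partial sums, started at the first value of $u_t$, stay within $Cr^2\le\mu$ of $u_t$ and have steps at most $Cs\le\mu$. The left side is therefore at most $\int[k(\xi+3y)-k(\xi-3y)]\,d\xi\le Csy$.

If $v_t>\omega$, then $f(\tilde v_j)\ge0$ throughout the window, so $\bar u_t\le u_t+Cr\delta\le u_t+\mu$. Hence $Y_t\ge-p_t^+[\psi(u_t+4\mu)-\psi(u_t)]$. The case $v_t<-\omega$ is symmetric. By (10), the negative contributions of these rounds total at most $Cs\mu=Cs\delta/\sqrt\Lambda$ per turn.

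If $|v_t|\le\omega$, then (6) gives $|Y_t|\le C\kappa sJ(u_t)\le C\mathcal E(z_t)$.

Finally, a complete turn contains a passage with $v_t\ge10r$ on which $u_t$ crosses $[-3r,3r]$. There $\Delta u_j\ge cs$ throughout each window, so $\bar u_t\le u_t-c\delta$. Also $p_t^+\ge\Delta u_t/2$. Since $\mu=\delta/\sqrt\Lambda$, this passage contributes at least

$$
\frac12\int_{-3r}^{3r}[\psi(y-\mu)-\psi(y-c\delta+3\mu)]\,dy\ge(c\delta-4\mu)\psi(2r)\ge c's\delta .
$$

Together with (8), we obtain

$$
\sum_{\text{turn}}Y_t\ge cs\delta\,\mathbf 1\{\text{the turn is complete}\}-Cs\delta/\sqrt\Lambda . \tag{11}
$$

**Step 6: noise does not cancel the increase.** This step is needed only in the noisy case. We claim that on a good realization with $z_t\in\mathcal A$,

$$
\mathbb E[X_t\mid\mathcal F_{t-K}]\le C\mathcal E(z_t). \tag{12}
$$

Fix the history through round $t-K$. It determines $(u^\circ,v^\circ)=z_i$, where $i=t-K+1$. Fix any point $(u,v)$ within $C\delta$ of $z_i$. It suffices to bound the conditional mean by $C\mathcal E(u,v)$. All products below are $O(s^2)$, so $G^c$ contributes only $O(s^2K^{-50})=O(rs^2)$.

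Generate the actions by comparing their means with independent uniform variables on $[-1,1]$. From the same uniform variables, form two reference window averages:

- $b^\circ$ uses the constant mean $v^\circ$.
- $a^\circ$ uses the means $u_j^\circ=u^\circ+(j-i)f(v^\circ)$, whose average we denote by $\bar u^\circ$.

The variables $a^\circ$ and $b^\circ$ are conditionally independent. On $G$, equations (4) and (6) give

$$
|v_j-v^\circ|\le C\delta,\qquad |u_j-u_j^\circ|\le CKJ(v).
$$

An average $S$ of $K$ independent signs with means $O(r)$ is within $O(\sigma+r^2)=O(r)$ of $\mathbb ES+\sigma Z$ in Kolmogorov distance. Since $g$ has total variation $O(s)$, for every $y$ we have

$$
\mathbb E\,g(S+y)=\psi(\mathbb ES+y)+O(rs). \tag{13}
$$

First replace $f(\tilde v_t)$ by $f(b^\circ)$ in $X_t$. Let $b^\pm$ be the averages generated with means $v^\circ\pm C\delta$. On $G$, both values lie between $g(b^--2\mu)$ and $g(b^++2\mu)$. By (13) and (6), this gap has mean $O(\kappa J(v)+rs)$. The brackets in $X_t$ are $O(J(u))$ on $G$. The replacement therefore changes the mean by $O(\mathcal E(u,v))$.

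Next replace $(\hat a_t,\bar u_t)$ by $(a^\circ,\bar u^\circ)$. The same sandwich argument, with means $u_j^\circ\pm CKJ(v)$, bounds the change in the mean by

$$
Cs\big(KJ(v)J(u)/\zeta+rs\big)=C\mathcal E(u,v).
$$

Each bracket is now independent of its coefficient and has mean $O(rs)$ by (13). This proves (12).

In $\mathcal A$, (6) also gives $X_t^2\le Cs^2|f(\tilde v_t)|J(u_t)$. Apply (10) with $k=f_*$ and $y=\omega$, and add the $O(\omega/s)$ rounds with $|v_t|\le\omega$. Since $r^2\le\omega$, this yields $\sum_{\text{turn}}X_t^2\le Cs^3\omega$.

Use Lemma 1 with $\lambda=K/(\sqrt\Lambda\,s\omega)$. It applies because $\lambda|X_t|\le C/\sqrt\Lambda$ always. By (8) and (12), outside an event of probability $O(K^{-10})$, every interval $I$ in $\mathcal A$ with $n$ complete turns satisfies

$$
\sum_IX_t\le C(n+1)s\delta/\sqrt\Lambda+50B/\sqrt\Lambda . \tag{14}
$$

**Step 7: the barrier is not crossed.** Apply (11), and in the noisy case (14), to both terms of (9). For large $\Lambda$, every such interval satisfies

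$$
\sum_I\Delta H\ge cns\delta-\frac{C(n+1)s\delta+CB}{\sqrt\Lambda}>-B .
$$

Initially $H>h+B$. By (4) and (5), a step ending in $\{H\le h\}$ changes $H$ by $O(s^2)$, which is less than $B$. To fall below $h-B$, the energy would thus have to lose more than $B$ on an interval in $\mathcal A$. This is impossible, so $H\ge h-B$ throughout. By (5), $\mathrm{NashConv}\ge10r\ge\rho$. ∎

For the three linear rules of Section 2.2, we may take $\rho=\alpha K/(2\Lambda)$ whenever this exceeds $\sigma L^4$. Their error then remains at least a constant multiple of $\alpha K$ for $K^{20}$ rounds.

### 3.2 ERID in Decision Games

We next show that small buffers and strong mutation bias the policy. Together with Theorem 1, this limits the speed of every accurate protocol.

**Lemma 2.** *Let $\varepsilon$ be sufficiently small. Let $T\le\varepsilon^{-5}$ be fixed, or random and independent of play. Suppose a monotone protocol with $\alpha K\le\tau_0$ satisfies $\mathbb E\,\mathrm{NashConv}(\pi_T)\le\varepsilon$ in every test game. Then*

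$$
K\ge\frac{c\,\varepsilon^{-2}}{\log(1/\varepsilon)},\qquad \alpha\varphi(100\varepsilon)\le C\varepsilon^4\log^{10}(1/\varepsilon).
$$

*Proof.* **Step 1: the buffer is polynomially large.** Put $p=1/(4K)$. Let action $+$ pay $-1$ with probability $p$ and $2p$ otherwise. Its mean is at least $p/2$.

Always $D\le2p$. With conditional probability $xp$, the current round yields $-1$. In that case $D\le-2p$ and $w_+\ge x/K$. Writing $y=1-x$ and $q=p/K$, equation (1) gives

$$
\mathbb E[\Delta y_t\mid\mathcal F_{t-1}]\ge\alpha\varphi(2p)\,[qx_t^3-y_t]\ge\alpha\varphi(2p)\,[q-(1+3q)y_t].
$$

By induction, $\mathbb Ey_t\ge q/2$ for all $t$. Thus $\varepsilon\ge pq/4=1/(64K^3)$. In particular, $K$ is large and $T\le K^{20}$.

It follows that no test game can keep NashConv above $3\varepsilon$ for all $t\le K^{20}$ with probability at least $1/2$. Each remaining step uses this observation. From now on, put $\gamma=100\varepsilon$. In decision games, define $G$ using $\mathbf 1\{a=+\}-x$ and $\mathbf 1\{a=+\}(R-\gamma)$.

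**Step 2: mutation is weak.** Suppose that $\varphi(-\gamma)>\varphi(\gamma)/2$, and let $+$ pay exactly $\gamma$. On $G$, whenever $x_t\ge15/16$ we have $D_t=\gamma$ and $w_+\ge1/2$, so $\Delta x_t\le0$. Hence $1-x_t\ge1/20$ throughout, which is impossible.

Therefore $\varphi(-\gamma)\le\varphi(\gamma)/2$. By monotonicity, the same holds at

$$
\rho=\max\{\gamma,\sigma L^4\}.
$$

Theorem 1 now forces

$$
\alpha\varphi(\rho)\le\Lambda\rho^2/K. \tag{15}
$$

**Step 3: the buffer must resolve a gap of size $\gamma$.** Suppose that $\gamma\sqrt{KL}\le c_1$, where $c_1$ is a small absolute constant. Then $\rho=\sigma L^4$. By (15), the function $F(y)=\alpha\varphi(\min\{y,\rho\})$ is at most $s_1=\Lambda L^8/K^2$.

Let $+$ pay $\pm1$ with mean $\gamma$. Condition on $\mathcal F_{t-K}$ along a good realization with $x_i\ge3/4$, where $i=t-K+1$. On $G$, for all updates in $[i,t]$, we have $N_+\ge0.6K$ and $|D|\le\gamma+2\beta\le\rho$. Thus $|x_j-x_i|\le\Lambda L^8/K$ in the window.

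Generate actions from uniform variables on $[0,1]$. Let $N^\circ$ be the number of plays of $+$ that the same variables would produce under the frozen policy $x_i$. Draw the successive rewards of $+$ in this window from an independent sequence with partial sums $S_n$.

By a Chernoff bound, at most $L^9$ of the uniform variables lie within $\Lambda L^8/K$ of $x_i$, except with probability $O(K^{-50})$. Outside an event of conditional probability $O(K^{-50})$, we therefore have

$$
N^\circ\ge K/2,\qquad |S_{N^\circ}|\le50\sqrt{KL},\qquad \Big|D_t-\frac{S_{N^\circ}}{N^\circ}\Big|\le\frac{4L^9}{K}.
$$

Let $k$ be the least even integer that is at least $8L^9$. For $K/2\le n\le K$ and $|m|\le50\sqrt{KL}$,

$$
\mathbb P(S_n=-m-k)\ge\tfrac12\,\mathbb P(S_n=m).
$$

Indeed, reflecting $m$ multiplies the probability by $((1-\gamma)/(1+\gamma))^m\ge\exp(-150c_1)$. Each of the next $k/2$ lattice steps multiplies it by $1+O(\sqrt{L/K})$.

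Since $F$ is nondecreasing and $k/n\ge8L^9/K$, it follows that

$$
\mathbb E[F(D_t)\mid\mathcal F_{t-K}]\le2\,\mathbb E[F(-D_t)\mid\mathcal F_{t-K}]+O(K^{-50}).
$$

Apply Lemma 1 to

$$
X_t=\mathbf 1\{x_{t-K+1}\ge3/4\}\,[F(D_t)-2F(-D_t)],\qquad \lambda=1/(8s_1).
$$

Here $\lambda X_t^2\le[F(D_t)+F(-D_t)]/2$. With probability $1-O(K^{-10})$, every interval in $[0,K^{20}]$ on which $x_t\ge0.95$ therefore satisfies

$$
\sum F(D_t)\le5\sum F(-D_t)+O(L^9/K).
$$

On such an interval, (1) gives $\Delta x_t\le F(D_t)/20-F(-D_t)/4$. The total increase of $x$ is thus $O(L^9/K)$. Hence $x_t\le0.96$ and $\mathrm{NashConv}\ge4\varepsilon$ throughout, which is impossible.

We conclude that $K\log K\ge c\varepsilon^{-2}$, proving the first assertion. By (15),

$$
\alpha\varphi(\gamma)\le\Lambda\max\{\gamma^2/K,\ L^8/K^2\}\le C\varepsilon^4\log^{10}(1/\varepsilon).\qquad∎
$$

### 3.3 ERID with Any Monotone Protocol

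We can now prove the main result. The protocol, $\alpha$, $K$ and $T$ may all depend on $\varepsilon$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently small $\varepsilon$. If a monotone protocol with $\alpha K\le\tau_0$ satisfies $\mathbb E\,\mathrm{NashConv}(\pi_T)\le\varepsilon$ in every test game, then*

$$
T\ge\frac{c\,\varepsilon^{-4}}{\log^{10}(1/\varepsilon)}.
$$

*Proof.* We may assume $T\le\varepsilon^{-5}$. Let $+$ pay exactly $100\varepsilon$. By (1), $1-x_T\ge1/4-T\alpha\varphi(100\varepsilon)$. The required accuracy gives $\mathbb E(1-x_T)\le1/100$. Hence $T\alpha\varphi(100\varepsilon)\ge0.24$, and Lemma 2 finishes the proof. ∎

## 4 Evaluation

We evaluate the lower bound analytically, first against the Smith protocol and then in changing environments.

### 4.1 Comparison with the Smith Protocol

**Theorem 3.** *Consider a zero-sum game whose equilibrium is unique and fully mixed, and let $\pi_0$ be fully mixed. For large $K$ and small $\alpha K$, ERID with $\eta_{ij}=[\bar r_j-\bar r_i]_+$ satisfies*

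$$
\mathbb E\,\mathrm{NashConv}(\pi_t)\le C\Big(\frac1{\alpha t}+\alpha K+\sqrt{\frac{\log K}{K}}\Big),\qquad1\le t\le K^{20}.
$$

*The constants depend on the game and $\pi_0$. The same bound holds in all test games with absolute constants.*

Taking $K=\lceil\varepsilon^{-2}\log(1/\varepsilon)\rceil$ and $\alpha=\varepsilon/K$ gives error $O(\varepsilon)$ after $O(\varepsilon^{-4}\log(1/\varepsilon))$ rounds. The exponent in Theorem 2 is therefore sharp.

*Proof.* Put $\tau=\alpha K$. Let $q_i(\pi)$ be the expected payoff of action $i$, and let $d(\pi)$ be the largest difference between two payoffs of one player. Then $\mathrm{NashConv}\le2d$. Define $G$ using $\mathbf 1\{a=i\}-\pi_i$ and $\mathbf 1\{a=i\}(R-q_i)$, and their analogues for player 2.

In a decision game, the bound is trivial if $\gamma\le4\beta$. Otherwise, on $G$, induction gives $x_t\ge3/4$ and $D_t\ge\gamma/2$. Hence $\gamma(1-x_t)\le\gamma\exp(-\alpha\gamma t/2)\le2/(\alpha t)$. It remains to treat games with a unique, fully mixed equilibrium, which include matching pennies.

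**Step 1: a smoothed Lyapunov function.** For a fixed array $\mathbf s=(s_{ij})$, let $S^{\mathbf s}$ be the vector field with switching rates $\mathbb E[q_j-q_i+s_{ij}Z]_+$. Summing over both players, put

$$
V^{\mathbf s}(\pi)=\frac12\sum_{i\ne j}\pi_i\,\mathbb E[q_j-q_i+s_{ij}Z]_+^2 .
$$

The gradient of this expression with respect to $q$ is $S^{\mathbf s}$. Because the game is zero-sum, the contributions from changes in $q$ to $\nabla V^{\mathbf s}\cdot S^{\mathbf s}$ cancel.

For $\mathbf s=0$, put $V_i=\frac12\sum_k[q_k-q_i]_+^2$. The remaining contribution is

$$
\sum_{i,j}\pi_i[q_j-q_i]_+(V_j-V_i)\le-\frac12\sum_{i,j}\pi_i[q_j-q_i]_+^3 .
$$

Smoothing changes the rates by $O(|\mathbf s|)$ and each $V_i$ by $O(|\mathbf s|(d+|\mathbf s|))$. On any compact set of fully mixed policies, therefore,

$$
\nabla V^{\mathbf s}\cdot S^{\mathbf s}\le-cd^3+C|\mathbf s|(d+|\mathbf s|)^2,\qquad cd^2\le V^{\mathbf s}\le C(d+|\mathbf s|)^2. \tag{16}
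$$

**Step 2: the policies stay fully mixed.** The Smith orbit from $\pi_0$ stays fully mixed and converges to the equilibrium [3]. Near the equilibrium, $V^0$ is a strict Lyapunov function by (16).

There are therefore a compact set $\mathcal Q$ of fully mixed policies and a number $\theta>0$ with the following property. For $\alpha\le\theta$, every sequence from $\pi_0$ with $|\Delta\pi_t-\alpha S^0(\pi_t)|\le\theta\alpha$ stays in $\mathcal Q$. Indeed, Gronwall's inequality applies until it enters a small sublevel neighbourhood of the equilibrium, which it cannot leave.

Let $m_t$ be the largest displacement of the policy within the window. On $G$, as long as the policies lie in $\mathcal Q$,

$$
\bar r_i=q_i(\pi_t)+O(\beta+m_t),\qquad m_t=O(\tau).
$$

By induction, they remain in $\mathcal Q$. With $e_t=d(\pi_t)+\beta$, we also have $|\Delta\pi_t|\le C\alpha(e_t+m_t)$. For small $\tau$, a second induction gives

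$$
|\Delta\pi_t|\le C\alpha e_t,\qquad m_t\le C\tau e_t, \tag{17}
$$

since the first bound makes $e_t$ change by at most a factor 2 over a window.

**Step 3: the mean update.** Condition on a history with $\mathbb P(G^c\mid\mathcal F_{t-K})\le K^{-50}$. Put $\pi^\circ=\pi_{t-K+1}$ and $e=e_{t-K+1}$. Couple the window with one played entirely under $\pi^\circ$.

By (17), the expected number of differing rounds on $G$ is $O(K\tau e)$. All action counts are $\Theta(K)$ except with probability $O(K^{-50})$. The average rewards in the two windows therefore differ by $O(\tau e+K^{-50})$ in mean.

In the frozen window, given the player's own actions, $\bar r_j-\bar r_i$ is a sum of independent terms of size $O(1/K)$. It is within $O(1/K)$ of a normal variable in Wasserstein distance. Replacing each $N_i$ by $K\pi^\circ_i$ changes the standard deviation by $O(1/K)$ in mean.

Let $\mathrm{Var}_i(\pi)$ be the reward variance of action $i$, and define

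$$
s_{ij}(\pi)^2=\frac1K\Big(\frac{\mathrm{Var}_i(\pi)}{\pi_i}+\frac{\mathrm{Var}_j(\pi)}{\pi_j}\Big),
$$

truncating the denominators from below outside $\mathcal Q$. With $\mathbf s=\mathbf s(\pi^\circ)$, we have shown that

$$
\mathbb E[\Delta\pi_t\mid\mathcal F_{t-K}]=\alpha S^{\mathbf s}(\pi^\circ)+O\big(\alpha(\tau e+1/K)\big). \tag{18}
$$

**Step 4: the rate.** Put $W_t=V^{\mathbf s(\pi_t)}(\pi_t)$. The function $V^{\mathbf s}$ is Lipschitz in each variance $s_{ij}^2$. Its gradient is Lipschitz in $(\pi,\mathbf s)$ and has size $O(d+|\mathbf s|)$.

The variances are $O(1/K)$-Lipschitz in $\pi$. Over one window, $\mathbf s$ thus changes by $O(\sqrt{\tau e/K})=O(\tau e+1/K)$. On $G$, it follows that

$$
\Delta W_t=\nabla V^{\mathbf s}(\pi^\circ)\cdot\Delta\pi_t+O\big(\alpha e(\tau e+1/K)\big).
$$

Exceptional events contribute $O(\alpha K^{-50})$ to the expectation. By (16), (18), and the inequalities of Young and Jensen,

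$$
\mathbb E\Delta W_t\le\alpha\,\mathbb E\big[-ce^3+C(\tau+\beta)e^2\big]\le\alpha\big[-c(\mathbb EW_t)^{3/2}+C(\tau+\beta)^3\big].
$$

While $\mathbb EW_t$ exceeds a large multiple of $(\tau+\beta)^2$, its inverse square root increases by at least $c\alpha$ per round. Hence $\mathbb EW_t\le C[(\alpha t)^{-2}+(\tau+\beta)^2]$. Finally, $\mathrm{NashConv}\le C\sqrt{W_t}$ on $\mathcal Q$. ∎

### 4.2 Nonstationary Games

Adaptation to changing payoffs is the main motivation of [1]. Call a sequence of $2\times2$ zero-sum games *$\nu$-drifting* if its mean payoffs change by at most $\nu$ per round. We keep the initial policies of the test games and measure NashConv in the current game.

**Theorem 4.** *Let $\nu$ be sufficiently small and $n=\lceil1/\nu\rceil$. For every monotone protocol with $\alpha K\le\tau_0$, some $\nu$-drifting game satisfies*

$$
\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathrm{NashConv}(\pi_t)\ge\frac{c\,\nu^{1/5}}{\log^2(1/\nu)}.
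$$

*Proof.* Put $\varepsilon=c_2\nu^{1/5}/\log^2(1/\nu)$ and $\gamma=100\varepsilon$, where $c_2$ is a small absolute constant. If some test game has average error above $\varepsilon$, we are done. Otherwise Lemma 2 applies with $T$ uniform on $\{0,\dots,n-1\}$.

Let action $-$ pay zero and action $+$ pay $\gamma\sin(\nu t/\gamma)$. Then $|D|\le\gamma$. During one period, $x$ moves by at most

$$
C\alpha\varphi(\gamma)\gamma/\nu\le Cc_2^5\le1/10.
$$

The error in round $t$ is

$$
\gamma\big((1-x_t)[\sin(\nu t/\gamma)]_++x_t[-\sin(\nu t/\gamma)]_+\big).
$$

Its average over each period is at least $\gamma/4$. The horizon contains many periods, so the overall average exceeds $\varepsilon$. ∎

## 5 Conclusion

Tuning a monotone revision protocol cannot improve the exponent of ERID. Sampling bias requires a buffer of about $\varepsilon^{-2}$ rounds. Stability then limits the policy to a movement of about $\varepsilon^2$ per buffer length when payoff differences are of order $\varepsilon$. The Smith protocol already attains the resulting complexity $\varepsilon^{-4}$ on the test games, up to logarithmic factors.

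The lower bound assumes constant $\alpha$ and $K$, a shared monotone protocol, and $\alpha K\le\tau_0$. The last condition includes the regime $\alpha K\to0$ of [1]. We leave open (i) whether non-monotone protocols can be faster, and (ii) whether one monotone protocol attains exponent four in all zero-sum games, including those with boundary equilibria.
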